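# Multi-Intruder Reconnaissance Game with Half-Planar Target and Retreat Regions: A Sharp Bound on the Gain from Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much deeper a team of Intruders can reconnoiter than a single one. The setting is that of Lee and Bakolas: the target and retreat regions are disjoint half-planes, the capture radius is zero, and one Defender is $\alpha>1$ times as fast as its opponents. Every Intruder must reach the retreat region uncaptured, and it leaves the game when it does. We prove that, whenever safe return is possible, a team of any size can guarantee at most $(3\alpha-1)/(\alpha-1)$ times the depth that its best-placed member could guarantee alone. This constant is sharp already for two Intruders. The Value and equilibrium strategies are obtained in closed form, for every team size, when the Defender starts on the boundary of the retreat region and on an open set of other initial states. In three dimensions the largest gain of $N$ Intruders grows at least exponentially in $\sqrt N/\alpha$, and for $\alpha\ge2$ it stays bounded exactly when $N=O(\alpha^2)$.

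## I. Introduction

A reconnaissance vehicle has to come back, so a defender can repel it by the mere threat of capture. When several vehicles are sent, one can draw the defender away while another advances. If no vehicle may be lost, however, the decoy has to respect the same threat as the scout. This paper determines how much such cooperation can achieve.

*Literature review:* The reconnaissance game is a two-stage relative of the target guarding game of Isaacs [2]. Plante and Levis [3] studied it with a point target. Lee and Bakolas [1] solved it in closed form for half-planar regions, with one Intruder and one faster Defender. Its retreat stage is a reach-avoid game, which is decided by the Apollonius disk [4], [5]. Related multistage problems include capture-the-flag [6] and the reconnaissance penetration game [7].

The use of a decoy against one faster opponent is a familiar idea. It appears in the successive pursuit of two evaders [8], in two-evader reach-avoid games [9], and in the turret-runner-penetrator game [10], where the roles are also selected during play. In those games the decoy may be sacrificed. Intercepting many targets with prescribed velocities is the moving-target traveling salesman problem [11], [12], from which Section V borrows the idea of an expanding point set. We know of no earlier solution of, or bound for, the reconnaissance game with several Intruders that must all return.

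*Statement of contributions:* Let $w$ be the greatest depth that a team member could guarantee alone, as computed in [1], and let $W$ be the depth that the team can guarantee.

1. In the plane, $w\le W\le\frac{3\alpha-1}{\alpha-1}w$ for every team size and every state from which safe return is possible. For every $\alpha>1$, two Intruders come arbitrarily close to the upper bound (Theorem 4). At the speed ratio $1.2$ simulated in [1], the factor is $13$.
2. The planar game is solved in closed form for any number of Intruders when the Defender starts on the boundary of the retreat region (Theorem 2). The solution extends to an open set of states off that boundary (Theorem 3).
3. In three dimensions there is no bound independent of the team size. For $\alpha\ge2$, the team size at which the gain starts to diverge is of order $\alpha^2$ (Theorem 5).

*Outline:* Section II defines the game and its two phases. Section III treats the final phase, in which each Intruder acts alone. Section IV treats the cooperative phase and proves the planar results. Section V covers three dimensions, Section VI gives worked examples, and Section VII concludes.

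## II. Problem Formulation

The Intruders have positions $I_i=(x_i,y_i)$, $i=1,\dots,N$, and the Defender has position $D=(x_D,y_D)$. Their trajectories are Lipschitz and satisfy

$$|\dot I_i|\le1,\qquad|\dot D|\le\alpha,\qquad\alpha>1 .$$

Unlike in [1], the agents may slow down. We write $\beta=\sqrt{\alpha^2-1}$ and $a_+=\max\{a,0\}$. The state $\mathbf x$ lists all positions. The coordinates $x_i,x_D$ are real, except in Section V, where they lie in $\mathbb R^2$.

The target and retreat regions are

$$\mathcal T=\{y\ge l\},\qquad\mathcal R=\{y\le0\},\qquad l>0,$$

and $\{y=0\}$ is called the *border*. Initially $y_i>0$ and $y_D\ge0$. The Defender may move anywhere. An Intruder is *active* until it first enters $\mathcal R$. It then leaves the game for good, and its position is frozen. It is *captured* if $I_i=D$ while $y_i>0$.

A *team strategy* is a nonanticipative map from Defender trajectories to Intruder trajectories [13]: if two Defender trajectories agree on $[0,t]$, so do the responses. The strategy is *safe* if, against every Defender trajectory, every Intruder enters $\mathcal R$ in finite time without being captured. The payoff and the guaranteed depth are

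$$J=\max_{i,t}y_i(t),\qquad W(\mathbf x)=\sup_{\text{safe strategies}}\ \inf_{D(\cdot)}J .$$

For the distance-to-target payoff of [1], the Value is $V=(l-W)_+$. An upper bound on $W$ is thus a lower bound on $V$.

The team strategies constructed below have two phases. In Phase I the Intruders maneuver jointly, and in Phase II each of them finishes alone. Phase II is treated first, because it determines the objective of Phase I.

## III. Phase II: Solo Phase

Define

$$h_i=\sqrt{\frac{|x_i-x_D|^2}{\beta^2}+\frac{y_D^2}{\alpha^2}},\qquad w_i=\frac{y_i+h_i}{2},\qquad w=\max_i w_i .$$

In the plane, the next theorem restates the known barrier [4] and the solution of [1]. A proof is included because we need it for the present strategy class and in three dimensions.

**Theorem 1.** *The following hold in two and three dimensions.*

*(a) Along every play of a safe strategy, each active Intruder satisfies $y_i\le h_i$.*

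*(b) If $0<y_i\le h_i$, then Intruder $i$ has an open-loop path, called its* sortie, *that reaches depth $w_i$, ends in $\mathcal R$, and cannot be intercepted.*

*(c) If $N=1$ and $0<y_1\le h_1$, then $W=w_1$.*

*Proof.* We use two tactics of the Defender.

To *chase* a point of speed at most $1$, the Defender runs to the present position of that point and repeats. If the initial distance is $d$, the $n$th run lasts at most $d/\alpha^n$. The two therefore coincide within time $d/(\alpha-1)$.

To *track* Intruder $i$ from time $t_0$, the Defender takes a delay $\delta>0$ and an $\alpha$-Lipschitz map $f$ with $f(I_i(t_0))=D(t_0)$. It follows $D(t)=f(I_i(\max\{t-\delta,t_0\}))$, which ensures $|D-f(I_i)|\le\alpha\delta$.

Both tactics use only past positions, so against a nonanticipative strategy they determine a play interval by interval. The maps we need are

$$f(x,y)=\big(x+(y-c)k_1,\ c'+(y-c)k_2\big),\qquad k_1=\frac{x_D-x_i}{y_i-c},\quad k_2=\frac{y_D-c'}{y_i-c},$$

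where $k_1,k_2$ are evaluated at $t_0$. Since $|a+a'|^2\le\alpha^2|a|^2+(\alpha^2/\beta^2)|a'|^2$, such a map is $\alpha$-Lipschitz whenever

$$|k_1|^2/\beta^2+k_2^2/\alpha^2\le1. \tag{1}$$

(a) Suppose that $y_i>h_i$ at time $t_0$. Then (1) holds with $c=c'=\varepsilon$ for some small $\varepsilon\in(0,y_i)$. Let the Defender track from $t_0$ on. By safety, the Intruder reaches $y=\varepsilon$. There $f(I_i)=I_i$, so $|D-I_i|\le\alpha\delta$. If $\alpha\delta/(\alpha-1)<\varepsilon$, a chase now captures it, contradicting safety.

(b) Put $p=(\alpha^2x_i-x_D)/\beta^2$ and $\tau=|D-(p,0)|/\alpha$. A direct computation gives $\tau^2=|p-x_i|^2+h_i^2$. Let the Intruder use horizontal velocity $(p-x_i)/\tau$ and vertical speed $h_i/\tau$, first climbing to $w_i$ and then descending. Its total vertical travel is $2w_i-y_i=h_i$, so it arrives at $(p,0)$ at time $\tau$. Capture at a time $t<\tau$ would imply

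$$|D(0)-(p,0)|\le\alpha t+(\tau-t)<\alpha\tau, \tag{2}$$

which is false.

(c) Let $c$ be the initial value of $2w_1$, and let $c'=0$. Then (1) holds with equality. An Intruder at $(x,y)$ and a Defender at $f(x,y)$ have $h_1=|y-c|$. Under tracking, (a) therefore gives $y_1\le|y_1-c|+\alpha\delta/\beta$. For small $\delta$ this forces $y_1\le c/2+\alpha\delta/(2\beta)$. Let $\delta\to0$ and combine with (b). ∎

Consequently, a safe strategy exists exactly on the set

$$\mathcal X=\{\mathbf x:\ 0<y_i\le h_i\text{ for all }i\}.$$

On $\mathcal X$ we have $W\ge w$, since all Intruders can fly their sorties at once.

## IV. Phase I: Cooperative Phase

When the Defender is on the border, Theorem 1(a) confines the active Intruders to a cone on either side of it. For $z=(\xi,y)$ in the cone $\mathcal C=\{0<\beta y\le\xi\}$, define

$$s(z)=\xi+\beta y,\qquad e(z)=\frac{\alpha^2\xi+\alpha\sqrt{\xi^2-\beta^2y^2}}{\beta^2}.$$

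Against a Defender at the origin, an Intruder at $z$ has solo depth $s(z)/(2\beta)$, and $(e(z),0)$ is the farthest border point that it reaches no later than the Defender. Thus $s$ measures its worth as a scout and $e$ its worth as a decoy.

Let $\mathbf u=(1,0)$. Since $e(z)$ is the larger root of $\alpha^2|z-e\mathbf u|^2=e^2$, we have

$$\Big|\mathbf u-\frac z{e(z)}\Big|=\frac1\alpha,\qquad\alpha|z-p\mathbf u|>p\ \text{ for }p>e(z). \tag{3}$$

The definitions also give

$$s(z)\le2\xi<2e(z). \tag{4}$$

### A. The Defender's Sweep

The *sweep through* a border point $q$ is the full-speed trajectory that goes straight to $q$ and then runs left along the border forever.

**Lemma 1.** *Let $\mathbf x\in\mathcal X$, $q=(b,0)$ and $\rho=|D-q|$. Suppose that the initial positions satisfy*

$$\alpha|I_i-(p,0)|>\rho+p-b\qquad\text{for all }i\text{ and all }p>b. \tag{5}$$

*Then, against every safe strategy, the sweep through $q$ ensures*

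$$2\beta J\le\rho+\max_i\big(\beta y_i(0)+|x_i(0)-b|\big).$$

*Proof.* On the first leg, put $\Phi_i=\beta y_i+|x_i-b|+|D-q|$. The first two terms together grow at rate at most $\sqrt{\beta^2+1}=\alpha$, and the last decreases at rate $\alpha$. Hence $\Phi_i$ is nonincreasing. By Theorem 1(a), an active Intruder satisfies

$$\beta y_i\le\beta h_i\le|D-(x_i,0)|\le|D-q|+|x_i-b|,$$

so $2\beta y_i\le\Phi_i\le\Phi_i(0)$.

Suppose that an active Intruder lies to the right of $q$ when the Defender arrives there, at time $\rho/\alpha$. Its position is then $q+z$ with $z\in\mathcal C$. For $p=b+e(z)$, the triangle inequality and (3) give $\alpha|I_i(0)-(p,0)|\le\rho+e(z)$. This contradicts (5).

On the second leg, every active Intruder has $|x_i-x_D|\ge\beta y_i>0$, so it remains on the Defender's left. The quantity $\beta y_i+x_D-x_i$ equals $\Phi_i$ at the turn, is nonincreasing, and is at least $2\beta y_i$. ∎

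### B. Equilibrium Solution with the Defender on the Border

A state in $\mathcal X$ with $y_D=0$ is called a *border state*. Assign to each Intruder its side $\sigma_i=\operatorname{sign}(x_i-x_D)$ and its relative position $z_i=(\sigma_i(x_i-x_D),y_i)\in\mathcal C$. Put

$$S_\pm=\max_{\sigma_i=\pm}s(z_i),\qquad E_\pm=\max_{\sigma_i=\pm}e(z_i),$$

where a maximum over an empty side is $0$.

**Theorem 2.** *At every border state, for any number of Intruders,*

$$W=\frac1{2\beta}\min\{S_-+2E_+,\ S_++2E_-\}. \tag{6}$$

*A sweep or its mirror image is optimal for the Defender. The team has an optimal strategy that observes only $x_D(\cdot)$ and keeps $z_i\in\mathcal C$ for every active Intruder, whatever the Defender does.*

*Proof.* Let $K$ denote the minimum in (6), and translate so that $x_D(0)=0$.

*Step 1: the Defender's guarantee.* Apply Lemma 1 with $b=\rho=E_+$. Condition (5) reads $\alpha|I_i-(p,0)|>p$ for $p>E_+$. It holds for right Intruders by (3), and for left Intruders because $x_i<0$. The term $\beta y_i+|x_i-b|$ is at most $S_-+E_+$ for a left Intruder. For a right Intruder it is at most $E_+$, since $\beta y_i\le x_i<b$. Hence $2\beta W\le S_-+2E_+$. The mirror argument completes the bound $2\beta W\le K$.

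*Step 2: the team's motion in Phase I.* The team does not know which side will be attacked first, and the Defender may reverse arbitrarily often. To handle this, define two clocks,

$$r_\pm(t)=\tfrac12\big(\alpha t\pm x_D(t)\big).$$

Both are nondecreasing, and their sum is $\alpha t$. Let $g=(1+\alpha^{-2},\ \beta\alpha^{-2})\in\mathcal C$. Then

$$|g-\mathbf u|=\frac1\alpha,\qquad s(g)=2,\qquad\mu:=e(g)=\frac{\alpha^2+3}{\alpha^2-1}>1. \tag{7}$$

For an Intruder on side $\sigma$, write $r=r_\sigma$, $\bar r=r_{-\sigma}$, $z_i^0=z_i(0)$ and $e_i=e(z_i^0)$. It moves so that

$$z_i=\Big(1-\frac r{e_i}\Big)_+z_i^0+\Big(\bar r-\frac{(r-e_i)_+}{\mu}\Big)g \tag{8}$$

until $z_i$ first vanishes. Informally, it acts as a decoy while $r$ advances and as a scout while $\bar r$ advances.

This motion obeys the speed limit. Indeed, $(\sigma x_i,y_i)=(r-\bar r)\mathbf u+z_i$. The derivative of this expression in $r$ is $\mathbf u-z_i^0/e_i$ for $r<e_i$, and $\mathbf u-g/\mu$ for $r>e_i$. Its derivative in $\bar r$ is $g-\mathbf u$. All three vectors have norm $1/\alpha$ by (3) and (7), and the clocks have nonnegative rates with sum $\alpha$.

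The vector $z_i$ first vanishes when $r-\mu\bar r$ first equals $e_i$. Until then the coefficients in (8) are nonnegative and not both zero, so $z_i\in\mathcal C$. In particular $x_i\ne x_D$, and there is no capture. An occupied side $\sigma$ becomes empty when $r-\mu\bar r$ first equals $E_\sigma$. At that time,

$$\sigma x_D=r-\bar r\ge E_\sigma. \tag{9}$$

*Step 3: a monotone quantity.* Since $s$ is linear and $s(g)=2$, an active Intruder satisfies

$$s(z_i)+2\sigma x_D=s(z_i^0)\Big(1-\frac r{e_i}\Big)_+-\frac2\mu(r-e_i)_++2r .$$

The right-hand side is nondecreasing in $r$, by (4) and $\mu>1$. Let $S_\sigma(t)$ be the largest value of $s(z_i)$ among the active Intruders on side $\sigma$. This function is continuous, because an Intruder leaves only when its own value is $0$. Therefore $S_\sigma(t)+2\sigma x_D(t)$ is nondecreasing up to the time at which side $\sigma$ becomes empty.

*Step 4: some Intruder attains $s(z_i)\ge K$ in finite time.* If one side is initially empty, (4) gives $K=\max\{S_+,S_-\}$, and the claim holds at $t=0$.

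Otherwise, suppose that a side first becomes empty at time $t$, say the right side. By Step 3 and (9),

$$S_-(t)\ge S_-(0)+2x_D(t)\ge S_-(0)+2E_+\ge K .$$

Finally, suppose that neither side ever becomes empty. By (8), each active Intruder has $s(z_i)\ge2(\bar r-r/\mu)$. Adding this inequality for the two sides gives

$$S_+(t)+S_-(t)\ge2(1-1/\mu)\alpha t,$$

which tends to infinity. The claim follows.

*Step 5: transition to Phase II.* At the first time $t_s$ at which some $s(z_i)\ge K$, every active Intruder starts its sortie, computed as if the Defender were at $(x_D,0)$. The projection $(x_D(t),0)$ is itself an admissible Defender trajectory. Theorem 1(a), applied to the sortie, therefore shows that $z_i$ remains in $\mathcal C$ while the Intruder is active. So $x_i\ne x_D$, and the actual Defender cannot capture it either. All Intruders return, and one of them reaches depth at least $K/(2\beta)$. ∎

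**Remark 1.** The function (6) is in general not differentiable where its two terms agree, so the smooth Hamilton–Jacobi–Isaacs verification of [1] does not carry over directly. Steps 2–4 replace it. They show that no sequence of feints helps the Defender.

**Remark 2.** Instantaneous observation is not essential if $\beta y_i<|x_i-x_D|$ initially for all $i$. Given a small delay $\delta$, shift each initial Intruder position horizontally by $\alpha\delta$ toward the Defender. Run the strategy from the shifted state against $x_D((t-\delta)_+)$, and shift the resulting paths back. The delayed abscissa is within $\alpha\delta$ of the true one, so the true relative positions remain in $\mathcal C$. By continuity of (6), the loss of depth tends to zero with $\delta$.

### C. Level Sets of the Value Function

The solution extends off the border along semicircles centered at the Defender's turning point.

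**Theorem 3.** *Consider a border state with the Defender at $(\tilde x,0)$, with Intruders on both sides, and with*

$$S_-+2E_+\le S_++2E_- . \tag{10}$$

*Let $q=(\tilde x+E_+,0)$. If the Defender starts instead at any point $D$ with $y_D\ge0$ and $|D-q|=E_+$, then the new state lies in $\mathcal X$ and has the same guaranteed depth, $W=(S_-+2E_+)/(2\beta)$. The mirror statement also holds.*

*Proof.* Translate so that $\tilde x=0$. Then $x_D(0)\ge0$. The team plays the strategy of Theorem 2 against the virtual abscissa

$$v(t)=\min\{\alpha t,\ x_D(t)\},$$

which is $\alpha$-Lipschitz and starts at $0$. This brings all Intruders back and attains the stated depth, provided that no capture occurs.

Since $\alpha t-x_D(t)$ is nondecreasing, there is $t_1\in[0,\infty]$ such that $v=\alpha t$ before $t_1$ and $v=x_D$ from $t_1$ on. Active left Intruders always satisfy $x_i<v\le x_D$. From $t_1$ on, active right Intruders satisfy $x_i>v=x_D$. It remains to consider right Intruders before $t_1$.

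For $t<\min\{t_1,E_+/\alpha\}$, the clocks are $r_+=\alpha t$ and $r_-=0$. By (8) and (4), every $s(z_i)$ is then smaller than $K=S_-+2E_+$, so Phase II has not begun. A right Intruder is thus flying straight at unit speed to $(e_i,0)$, where it is due at time $e_i/\alpha\le E_+/\alpha$. Moreover,

$$|D(0)-(e_i,0)|\ge E_+-(E_+-e_i)=e_i .$$

The argument of (2) rules out capture on this flight. The strategy is therefore safe.

For the upper bound, Step 1 of the proof of Theorem 2 applies unchanged, because it used the Defender's position only through $|D-q|=E_+$. ∎

**Remark 3.** At these states, (3) and (5) show that $q=(b,0)$ is the rightmost border point that some Intruder reaches no later than the Defender. In the original coordinates,

$$b=\max_i\Big(\frac{\alpha^2x_i-x_D}{\beta^2}+\frac\alpha\beta\sqrt{h_i^2-y_i^2}\Big),\qquad W=\frac{|D-q|+b+\max_j(\beta y_j-x_j)}{2\beta}.$$

This formula holds on an open set of states. Suppose that (10) and the inequalities $\beta y_i\le|x_i-\tilde x|$ are strict, so that they survive small perturbations. Because $\partial e/\partial\xi>1$, the number $b=\tilde x+E_+$ decreases as $\tilde x$ increases. Hence $|D-q|-E_+=(|D-q|-b)+\tilde x$ is continuous and strictly increasing in $\tilde x$. Its zero persists under small perturbations of all positions, and Theorem 3 applies to the perturbed state.

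### D. Sharp Bound on the Gain from Cooperation

**Theorem 4.** *In the planar game, for every $\alpha>1$, every $N$ and every $\mathbf x\in\mathcal X$,*

$$w\le W\le\kappa w,\qquad\kappa=\frac{3\alpha-1}{\alpha-1}.$$

*In particular, $V\ge l-\kappa w$. For every $N\ge2$, the constant $\kappa$ cannot be decreased, even among states with $y_D>0$.*

*Proof.* Translate and scale so that $x_D=0$ and $w=\frac12$. Then $y_i+h_i\le1$ for all $i$. With $\chi=\sqrt{1-y_D^2/\alpha^2}\in[0,1]$, this implies

$$|x_i|\le\beta\chi,\qquad\beta y_i+|x_i|\le\beta .$$

Take $b=\alpha(\alpha\chi+1)/\beta$. Using $y_D^2=\alpha^2(1-\chi^2)$, we find

$$\rho=\sqrt{b^2+y_D^2}=\frac{\alpha(\alpha+\chi)}\beta=\alpha(b-\beta\chi).$$

For $p>b$ we have $\alpha|I_i-(p,0)|\ge\alpha(p-\beta\chi)=\rho+\alpha(p-b)$, so (5) holds. Lemma 1 gives

$$\frac Ww=2W\le\frac{\beta+b+\rho}\beta=1+\frac{\alpha(1+\chi)}{\alpha-1}\le\kappa .$$

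For sharpness, place two Intruders at $(\pm\beta,\varepsilon)$ and the Defender at $(0,\varepsilon)$. Any further Intruders duplicate these two. The strategy of Theorem 2 ignores $y_D$ and keeps $x_i\ne x_D$ for active Intruders, so it is safe here as well. By (6), it guarantees

$$2W\ge1+\varepsilon+\frac{2\alpha\big(\alpha+\sqrt{1-\varepsilon^2}\big)}{\beta^2}.$$

As $\varepsilon\to0$, the right-hand side tends to $\kappa$, while $2w\to1$. ∎

**Remark 4.** A gain of order $1/(\alpha-1)$ as $\alpha\to1$ is possible even if the team starts at a single point. Put two Intruders at $(0,\varepsilon)$ and the Defender at $(0,\alpha)$, so that $2w=1+\varepsilon$. The Intruders fly straight toward $(\pm b,0)$, where $b=(\alpha/\beta)\sqrt{1-\varepsilon^2}$. These flights are safe by the argument of (2), so Theorem 1 allows both Intruders to start sorties just before arrival. They are then almost $2b$ apart, which gives $W\ge b/(2\beta)$. As $\varepsilon\to0$, the resulting lower bound on $W/w$ tends to $\alpha/(\alpha^2-1)$.

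## V. The Game in Three Dimensions

Lemma 1 relies on the fact that no Intruder can pass a Defender who runs along the border. When the border is a plane, the Intruders can go around. Let $G(N,\alpha)$ be the supremum of $W/w$ over $\mathcal X$ in the three-dimensional game. By Theorem 1(c), $w$ is still the best solo depth.

**Theorem 5.** *For $\alpha>1$ and $N\ge4$,*

$$G(N,\alpha)\ge\frac1{20}\exp\Big(\frac{\lfloor\sqrt N\rfloor}{9(\alpha+1)}\Big).$$

*For $\alpha\ge2$ and all $N$, $G(N,\alpha)\le\exp\big(C(1+N/\alpha^2)\big)$, where $C$ is an absolute constant. Hence, on any family of pairs $(N,\alpha)$ with $\alpha\ge2$, the gain $G$ is bounded if and only if $N/\alpha^2$ is bounded.*

*Proof. Lower bound.* Let $m=\lfloor\sqrt N\rfloor$. We use $m^2$ Intruders, and any others copy one of them. Let $v_i$ range over the grid $\frac1{2m}\{1,\dots,m\}^2$, so that $|v_i|\le1/\sqrt2$. Put

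$$\varepsilon=\frac1{8m},\qquad\gamma=\frac1{4m(\alpha+1)},\qquad U=\beta(1+\gamma)^{m^2/2}.$$

The Defender starts at the origin and Intruder $i$ at $(\beta v_i,\varepsilon)$. Then $h_i=|v_i|>\varepsilon$ and $w\le\frac12$.

Write $u=\beta+t$. Intruder $i$ cruises along $(uv_i,\varepsilon)$ until $|x_i-x_D|=\beta\varepsilon$ or $u=U$, whichever happens first. At that moment $h_i\ge\varepsilon$, and it starts its sortie. This strategy is safe.

Let $u_1\le u_2\le\cdots$ be the values of $u$ at which Intruders stop cruising before $U$, and put $u_0=\beta$. At $u_j$, the next Intruder to stop is at horizontal distance at least $u_j/(2m)-\beta\varepsilon$ from the Defender. This distance must fall to $\beta\varepsilon$, and it decreases at rate at most $\alpha+1$. Therefore

$$(\alpha+1)(u_{j+1}-u_j)\ge\frac{u_j}{2m}-2\beta\varepsilon\ge\frac{u_j}{4m}.$$

It follows that $u_j\ge\beta(1+\gamma)^j$, so at least $m^2/2$ Intruders cruise until $u=U$.

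These Intruders occupy at least $m/\sqrt2$ rows or at least $m/\sqrt2$ columns of the grid. Two of them are thus at least $U(m/\sqrt2-1)/(2m)\ge U/10$ apart. One of the two is at horizontal distance at least $U/20$ from the Defender, and its sortie reaches depth at least $U/(40\beta)$. Hence

$$W/w\ge\tfrac1{20}(1+\gamma)^{m^2/2}.$$

Since $\gamma\le\frac1{16}$, we have $\ln(1+\gamma)\ge\frac{16}{17}\gamma$, and the stated bound follows.

*Upper bound.* Normalize so that $x_D=0$ and $w=\frac12$. Initially, then, $|x_i|\le\alpha$, $y_i\le\frac12$ and $y_D\le\alpha$. The Defender first descends vertically to the border. This takes time at most $1$, during which $y_i\le\frac32$.

It then chases the projections $(x_i,0)$ one after another. When a chase ends, $h_i=0$, so Intruder $i$ has left the game by Theorem 1(a). At time $t$, all $x_i$ lie in the square centered at the origin with side $\ell=2(\alpha+t)$. So does $x_D$, because the Defender only runs toward earlier positions of the projections. Thus $y_i\le\sqrt2\,\ell/\beta$.

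The chases are grouped into rounds. When $n$ projections remain, let $k=\lfloor\min\{\sqrt n,\alpha\}\rfloor$ and cut the current square into $k$ equal strips. Some strip contains at least $k$ of the remaining projections. Choose $k$ of them and order them along the strip. The polygonal path from the Defender through their current positions has legs $L_1,\dots,L_k$ of total length at most $\sqrt2\ell+\ell+\ell<4\ell$.

The Defender chases them in this order. If the first $j$ chases take total time $T_j$, then

$$T_j\le T_{j-1}+\frac{L_j+2T_{j-1}}{\alpha-1},\qquad T_0=0 .$$

Since $k\le\alpha$ and $\alpha\ge2$,

$$T_k\le\Big(1+\frac2{\alpha-1}\Big)^{k-1}\frac{4\ell}{\alpha-1}\le\frac{8\exp(2)\,\ell}\alpha\le\frac{60\ell}\alpha .$$

A round therefore multiplies $\ell$ by at most $1+120/\alpha$.

There are at most $2N/\alpha$ rounds with $n\ge\alpha^2$. Each later round reduces $\sqrt n$ by at least $\frac14$, so there are at most $4\alpha$ of those. All Intruders have thus left while

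$$\ell\le2(\alpha+1)\exp(480+240N/\alpha^2).$$

The bound follows because $(\alpha+1)/\beta\le\sqrt3$. ∎

## VI. Worked Examples

Three planar scenarios (S1–S3) are evaluated exactly for $\alpha=\sqrt2$. Here $\beta=1$ and $\kappa=5+2\sqrt2\approx7.83$.

In S1, the Defender starts at the origin and two Intruders start at $(\pm3,1)$. Either one alone can guarantee depth $2$. Since $S_\pm=4$ and $E_\pm=10$, together they guarantee $W=12$. Suppose that the Defender sweeps through $(10,0)$. The right Intruder arrives there at the same moment as the Defender, by which time the left Intruder has climbed to $(-8,6)$. The latter continues to $(-14,12)$ and then retreats to $(-26,0)$, again arriving together with the Defender.

In S2, the Intruders are as in S1, and the Defender starts at $(2,6)$. This point is at distance $10$ from $(10,0)$, so Theorem 3 gives $W=12$. The best solo depth is $(1+\sqrt{43})/2\approx3.78$.

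In S3, two more Intruders are added to S1, at $(\pm3,3)$. Each has $s=e=6$, so $W=13$. Every subteam of three has guaranteed depth $12$ or $9$. At a border state, (6) is always determined by at most four Intruders, and this example shows that all four can be needed. In particular, the team can do strictly better than its best pair.

## VII. Conclusion

In the half-planar reconnaissance game with one faster Defender and compulsory safe return, cooperation can multiply the depth found by Lee and Bakolas by at most $(3\alpha-1)/(\alpha-1)$, and two Intruders can approach this factor. In three dimensions the gain is unbounded in the team size. Two questions are not settled here. One is the exact planar Value at states outside Theorems 2 and 3. The other is the three-dimensional growth rate, which for fixed $\alpha\ge2$ lies between $\exp(\Omega(\sqrt N))$ and $\exp(O(N))$.
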